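# Cross-Validation Error and Stability of Fully Grown Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree that is grown greedily until its leaves are pure reproduces every noisy label in its training set. This paper determines what that costs on new inputs, when the attributes are independent and their number grows with the sample. With real-valued attributes, the tree's predictions behave like a fresh draw of the noisy labels, provided that its upper levels learn the target. This proviso is verified for all monotone targets. Test error and instability both converge to the Cover–Hart value, which is $2p(1-p)$ at noise rate $p$. The result holds for both information gain and the Gini index.

With boolean attributes the conclusion fails, even for a constant target. Under information gain (ID3), the asymptotic error is of order $p\ln(1/p)$, so no multiple of the Bayes error bounds it. Under the Gini index (CART), the asymptotic error is at least $1/4$ at every positive noise rate.

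## 1 Introduction

Suppose that each training label is flipped with probability $p$ and that a learner fits all of the labels exactly. Turney (1994) showed that, on the same inputs with fresh noise, its error and its instability both equal $2p(1-p)$. He observed that this matches the nearest neighbor limit of Cover and Hart (1967). Two of the problems he left open were to treat new inputs and to analyze ID3.

Together, these problems lead to an old question. Breiman *et al.* (1984, Chapter 3) argued heuristically that an unpruned tree should have at most twice the Bayes error. The nearest neighbor proof does not apply, because the labels shape the cells of a tree. A cell built around mislabeled examples may be much larger than their number suggests.

This paper answers the question for the greedy algorithm itself, with no sample splitting, balance constraint, or minimum leaf size. The attributes are independent. Their number may be any positive power of the sample size, and it may also grow much more slowly or quickly. The asymptotic errors are as follows.

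| Attributes | Information gain | Gini index |
|---|---|---|
| real-valued (monotone target) | $2p(1-p)$ | $2p(1-p)$ |
| fair bits (constant target) | of order $p\ln(1/p)$ | at least $1/4$ |

Section 2 defines the setting. Section 3 treats real-valued attributes. Its main idea is that a greedy tree has a description no longer, to first order, than the entropy of the noise it has memorized. Such a description has no room to encode any other peculiarity of the sample. The volumes of the leaves must therefore agree with their training frequencies.

Section 4 treats boolean attributes, where every split halves the volume, however it divides the examples. Section 5 applies the results to voting and to estimating the noise. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Cross-Validation Error

This section sets out the model and proves a lemma used for both kinds of attribute.

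### 2.1 Accuracy and Stability

The training set consists of $n$ independent examples $(x_i,y_i)$. An input has $r$ independent attributes, with joint distribution $\mu$. The empirical distribution of the inputs is $\mu_n$. An example is *positive* ($y=1$) with probability $\eta(x)$ and *negative* otherwise.

The function $\eta$ is a fixed function of $s$ *relevant* attributes. The other attributes are *irrelevant*. A deterministic target with noise rate $p$ is the case $\eta(x)\in\{p,1-p\}$.

Let $\hat f$ be the learned classifier, and let $\hat f'$ be learned from an independent training set. The cross-validation error [1] and the instability are$$e_c=\int\big[\eta(1-\hat f)+(1-\eta)\hat f\big]\,d\mu,\qquad e_s=\mu\{\hat f\ne\hat f'\}. \tag{1}$$

Write $\lambda=\ln n$ and $\ell=\log_2 r$. Limits are taken as $n\to\infty$, with

$$\ell\ge\lambda^{\delta}\ \text{ for some fixed }\delta>0,\qquad \ell/n\to0. \tag{2}$$

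Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that in Section 4 they may depend on $\delta$.

### 2.2 Growing a Tree

Consider a node with $m$ examples, $a$ positive and $b$ negative, and put $\hat p=a/m$. A *split* thresholds one attribute and leaves examples on both sides. Suppose that its smaller side has $j$ examples, $k$ of them positive. Let $H$ be the binary entropy in nats, and let $w$ range over the two children. The Gini score and the information gain are

$$Q=\sum_w m_w(\hat p_w-\hat p)^2=\frac{m\,(k-j\hat p)^2}{j(m-j)}, \tag{3}$$

$$G=mH(\hat p)-\sum_w m_wH(\hat p_w)=mH\Big(\frac jm\Big)-aH\Big(\frac ka\Big)-bH\Big(\frac{j-k}b\Big). \tag{4}$$

Pinsker's inequality and the chi-square bound on relative entropy give

$$2Q\le G\le \frac{Q}{\hat p(1-\hat p)}. \tag{5}$$

The algorithm uses one of these scores throughout (Breiman *et al.*, 1984; Quinlan, 1986). A pure node becomes a leaf and predicts its label. At an impure node, the split with the highest score is taken. Ties go to the earliest attribute in a fixed order. [2] Any fixed rule may settle the remaining ties and place the threshold between adjacent values.

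Let $L$ be the number of leaves. Both scores telescope. In particular, the gains at and below a node sum to $mH(\hat p)$. A split is *perfect* if both children are pure, and such a split outscores every imperfect one.

### 2.3 Patterns

The *pattern* of a split is the number of examples of each class below the threshold. Both scores depend only on the pattern. For a fixed set of labeled examples, let $\pi$ be the probability that an irrelevant attribute offers a given pattern.

**Lemma 1:** With probability at least $1-1/n$, the following holds for every set of $m\ge2$ examples and every pattern with $\pi>0$. If there are at least $\lceil 5m\lambda/\pi\rceil$ irrelevant attributes, then one of the first $\lceil 5m\lambda/\pi\rceil$ offers the pattern.

*Proof:* Condition on the labels. One set and one pattern fail with probability at most $n^{-5m}$. There are at most $n^m$ sets of size $m$ and at most $n^2$ patterns for each. Sum over $m\geq2$. □

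## 3 Real-Valued Attributes

In this section each attribute has a continuous distribution. After transforming the attributes separately, we may take $\mu$ to be uniform on $[0,1]^d$. Either score may be used.

### 3.1 The Size of the Tree

The first step is to show that leaves contain many examples on average. Two lemmas are needed.

**Lemma 2:** Every chosen split has $G\ge1/288$. Thus a node has at most $1+288\,mH(\hat p)$ leaves below it.

*Proof:* Assume $0<\hat p\le1/2$, and put $\chi=Q/(\hat p(1-\hat p))$. On any attribute, cut off the lowest $j=\lfloor1/(2\hat p)\rfloor$ examples. Then $1/4\le j\hat p\le1/2$. Since $k$ is an integer, $|k-j\hat p|\ge1/4$, so $\chi\ge1/8$.

For either score, it now suffices to show that $\chi\ge1/8$ implies $G\ge1/288$. For such a split, put $\nu=j\hat p$. By (3), $(k-\nu)^2\ge\nu/32$. Relative entropy dominates squared Hellinger distance, so $G\ge(\sqrt k-\sqrt\nu)^2$. If $k\ge4\nu$, this is at least $k/4\ge1/4$. Otherwise it is at least $(k-\nu)^2/(9\nu)\ge1/288$. □

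**Lemma 3:** Let $u_1,u_2,\ldots$ be independent and uniform on $[0,1]$, and let $h\ge1$. With probability at least $1-C\lambda^2e^{-ch}$,

$$\big|\#\{i\le k:u_i\in I\}-kx\big|\le\sqrt{hkx}+h \tag{6}$$

for every $k\le n$ and every interval $I$ at either end of $[0,1]$, where $x$ is the length of $I$.

*Proof:* By reflection and complementation, take $I=[0,x]$ with $x\le1/2$. The process

$$M_k(x)=\sum_{i\le k}\frac{\mathbf 1\{u_i\le x\}-x}{1-x}$$

is a martingale in $x$. For $x_0\le1/2$, the supremum $\sup_{x\le x_0}e^{\theta M_k(x)}$ is a submartingale in $k$. Two applications of Doob's $L^2$ inequality give, for $|\theta|\le1/2$,

$$E\Big(\max_{k\le K}\sup_{x\le x_0}e^{2\theta M_k(x)}\Big)\le16E\big(e^{2\theta M_K(x_0)}\big)\le16e^{8\theta^2Kx_0}.$$

Hence $|M_k(x)|\le\frac12\max(\sqrt{hKx_0},h)$ throughout this range, except with probability $Ce^{-ch}$. Take a union bound over powers of two with $K\le2n$ and $1/(2K)\le x_0\le1/2$. □

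**Theorem 1:** Under (2), $E(L)\le Cn\,\ell^{-1/21}$.

*Proof:* For a small absolute constant $c_1$, put

$$\epsilon=\ell^{-1/20},\qquad g=\ell^{1/2},\qquad h=c_1\epsilon g,\qquad \kappa=c_1\epsilon^3.$$

Call a node *active* if $m\ge\ell/2$ and $\hat p(1-\hat p)\ge\epsilon$. Follow one fixed training example from the root while its nodes are active. Stop, and say that the path *stalls*, at an active node whose best score is below $g$. We first show that stalling is unlikely.

Fix an irrelevant attribute $\iota$ and grow the tree without it. Let $S_1\supset\dots\supset S_t$ be the sets of examples at the active nodes of this stopped path. Condition on everything except attribute $\iota$, and put $m=|S_t|$.

For $0\le\theta\le1/2$, consider a modified distribution for attribute $\iota$. The positive examples in $S_t$ have density $1+\theta$ on $[0,1/2]$ and $1-\theta$ on $(1/2,1]$. All other examples remain uniform.

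Apply Lemma 3 to three groups: the positives in $S_t$ (transformed to be uniform), the other positives, and the negatives. Order each group so that its intersections with the sets $S_i$ are initial segments. All three bounds hold except with probability $\rho=C\lambda^2e^{-ch}$.

On this event, consider a split of $S_i$ by attribute $\iota$ whose smaller side is an end interval of length $x$. Counting its examples gives $|S_i|x\le C(j+h)$. Counting the classes separately gives

$$|k-j\hat p|\le\theta mx+C\big(\sqrt{h|S_i|x}+h\big).$$

Use this when $j\ge h$, and use $|k-j\hat p|\le j$ otherwise. By (3) and (5), the score is at most

$$\frac C\epsilon\Big(h+\theta^2m\,\frac{j}{|S_i|}\Big). \tag{7}$$

First take $\theta=0$. Then (7) is below $g$, so restoring attribute $\iota$ does not change the stopped path. Therefore

$$P(\text{stall})\le P(\text{stall without }\iota)+\rho. \tag{8}$$

Next suppose that the path without $\iota$ stalls, and take $\theta=4\sqrt{g/m}/\epsilon$. This is at most $1/2$, because $m\ge\ell/2$. Call a split *lopsided* if its smaller side has at most a fraction $\kappa$ of the examples. With probability at least $1/2$ under the modified distribution, two things hold.

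1. By (7), every lopsided split of an $S_i$ by attribute $\iota$ scores below $g$.
2. The split of $S_t$ at $1/2$ has $|k-j\hat p|\ge\theta\epsilon m/2-C\sqrt{hm}\ge\sqrt{gm}$, so it scores at least $g$.

The likelihood ratio has second moment at most $(1+\theta^2)^m\le e^{16\ell^{3/5}}$. By Cauchy–Schwarz, both statements hold with probability at least $\frac14e^{-16\ell^{3/5}}$ under the true distribution.

When they hold, the true path uses attribute $\iota$ at $S_t$ or earlier, with score at least $g$. That split is not lopsided. A path has at most $\lambda/\kappa$ splits that are not lopsided, so

$$\tfrac14e^{-16\ell^{3/5}}\sum_\iota P(\text{stall without }\iota)\le\lambda/\kappa.$$

There are $2^\ell-s$ terms in the sum. Averaging (8) over them and using (2) gives $P(\text{stall})=o(1/\ell)$.

Now cut the tree at the first inactive or stalled node on each path. Every split above the cut has $j\ge\epsilon g/2$, so there are at most $1+2n/(\epsilon g)$ terminal nodes. They are of three kinds.

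- If $m<\ell/2$, a perfect pattern has $\pi\ge2^{-m}\ge r^{-1/2}$. On the event of Lemma 1, the node has at most two leaves.
- If $\hat p(1-\hat p)<\epsilon$, Lemma 2 gives at most $1+288\,mH(2\epsilon)$ leaves.
- A stalled node has at most $m$ leaves, and the paths of all its examples stall.

Thus $E(L)/n\le 3/n+4/(\epsilon g)+288H(2\epsilon)+o(1/\ell)$. □

### 3.2 Describing the Tree

We next describe a cover of the leaves by boxes, without reference to the training inputs. A description $\omega$ has length $|\omega|$ in nats, with $\sum_\omega e^{-|\omega|}\le1$.

A greedy tree may peel many thin slices from one cell. Their order hardly affects their volumes, so it can be omitted from the description. This saves about $\ln m$ nats at a node with $m$ examples, which will cancel the factor $m$ in Lemma 1.

Number the attributes in any fixed way. Let $\iota_v$ be the number of the attribute used at node $v$, and let $n_A$ be the number of examples in leaf $A$. Put

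$$\phi(u)=\ln(1+u)+2\ln(1+\ln(1+u)).$$

**Lemma 4:** Every tree can be assigned boxes $B_A\supseteq A$ of positive volume, and a description $\omega$ of the list of pairs $(B_A,n_A)$, such that

$$\sum_A\mu(B_A)\le e^{12/\lambda}, \tag{9}$$

$$|\omega|\le\sum_v\phi(\iota_v/m_v)+CL\ln\frac{\lambda(n+V)}L,\qquad\text{where } V=\sum_An_A\ln\frac1{\mu(B_A)}. \tag{10}$$

*Proof:* Put $\tau=\lambda^{-2}$. Call the child with more examples *heavy* and the other *light*, settling ties arbitrarily. The root receives the whole cube as its box.

*Batches.* Suppose that an internal node $u$ with $m$ examples has received a box $B$. Follow heavy children from $u$. Let $B^{(k)}$ be $B$ intersected with the heavy sides of the first $k$ splits. Stop after the first $t\geq1$ for which one of the following holds:

(a) the heavy child is a leaf or has at most $m/2$ examples;

(b) $\mu(B^{(t)})<(1-\tau)\mu(B)$.

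These $t$ splits form a *batch*.

The $k$-th light child lies in $P_k=B^{(k-1)}\setminus B^{(k)}$. Let $R_k$ have the same interval as $P_k$ in the attribute being split, and the same intervals as $B$ in the other attributes. Since $\mu(B^{(k-1)})\ge(1-\tau)\mu(B)$, we have $\mu(P_k)\ge(1-\tau)\mu(R_k)$. Therefore

$$(1-\tau)\sum_k\mu(R_k)+\mu(B^{(t)})\le\mu(B). \tag{11}$$

Divide each side of $B$ into $N=\lceil m/\tau\rceil$ equal intervals. Enlarge each $R_k$, and $B^{(t)}$, to include the grid intervals containing its thresholds. This adds at most $2\mu(B)/N$ to each $R_k$ and at most $t\mu(B)/N$ to $B^{(t)}$. Give the enlarged boxes to the $t$ light children and the last heavy child, and continue recursively.

*Volume.* We show by induction that the leaf boxes below $u$ have total volume at most $m^{12\tau}\mu(B)$. The light children have at most $m/2$ examples, and $2^{-12\tau}\le(1-\tau)e^{-6\tau}$. The last heavy child has at most $m-t$ examples. By (11), the total is at most

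$$m^{12\tau}e^{-6\tau t/m}(1+3\tau t/m)\,\mu(B)\le m^{12\tau}\mu(B).$$

At the root this is (9).

*Length.* The boxes of a batch do not depend on how splits on different attributes or different ends are interleaved. Divide each $\iota_v$ by $m$. Sort the splits by remainder, then quotient, then the end that is light, then distance from that end. Record:

- the number $t$, in unary;
- the sorted remainders, in at most $\binom{m+t}t$ ways;
- each quotient, at cost at most $\phi(\iota_v/m_v)+C$, since $\sum_{q\ge0}e^{-\phi(q)}<\infty$;
- the light ends, and which of the $t+1$ new nodes are leaves;
- the grid positions of the thresholds, as increments along each attribute and end;
- the numbers of examples in the light children, in at most $\binom mt$ ways.

By (11), the increments sum to at most $2N$, so they can be chosen in at most $\binom{2N+t}t$ ways. Given $B$ and $m$, these records determine the new boxes and counts. Apart from the $\phi$ terms, their cost is at most $Ct\ln(2\lambda^2m/t)$.

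Let $W$ be the sum of $m$ over all batches. Each example belongs to at most $1+\log_2n$ batches satisfying (a). In any other batch, $t<m/2$, and more than $m/2$ examples pass to a box of volume at most $(1-\tau/2)\mu(B)$. The boxes along each path are nested, so this batch contributes at least $m\tau/4$ to $V$. Hence

$$W\le n(1+\log_2n)+4\lambda^2V.$$

The numbers $t$ sum to $L-1$, and concavity of the logarithm gives (10). □

### 3.3 The Volumes of the Leaves

Truncate the tree at depth $K$. Let $\hat\eta_K(x)$ be the fraction of positive examples in the resulting cell containing $x$. Define

$$\hat H_K=\int H(\hat\eta_K)\,d\mu_n,\qquad \Lambda=\frac1n\sum_i\ln\frac1{P(y_i\mid x_i)}. \tag{12}$$

The next theorem compares volumes with frequencies. Its bound contains no term of order $(L/n)\ln r$, which is the term that a conventional Occam bound would give.

**Theorem 2:** Suppose $1\le s\le n$. Fix a measurable set $U\subseteq[0,1]^r$ and a depth $K$. With probability at least $1-2/n$,

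$$\sum_A|\mu_n(A\cap U)-\mu(A\cap U)|\le\sqrt{2R}+\frac C\lambda, \tag{13}$$

where $A$ ranges over the leaves of the fully grown tree and

$$R=\hat H_K-\Lambda+\frac{2^K\ln(1+r)}n+C\frac Ln\ln\frac{s\lambda n}L+\frac C\lambda. \tag{14}$$

*Proof:* A pattern has probability $\pi=\binom ak\binom b{j-k}/\binom mj$. A binomial variable with parameters $a$ and $k/a$ has mode $k$, and it is at most $2k$ with probability at least $1/2$. Thus $\binom ak\ge e^{aH(k/a)}/(4k+2)$. Also $\binom mj\le e^{mH(j/m)}$. By (4),

$$\pi\ge e^{-G}/(4j+2)^2.$$

For the description, number the relevant attributes first, followed by the irrelevant ones in their tie-breaking order. When an irrelevant attribute is chosen, no earlier one offers the same pattern. On the event of Lemma 1, every split therefore satisfies

$$\iota_v\le s+\big\lceil5m_v\lambda(4j_v+2)^2e^{G_v}\big\rceil.$$

Since also $\iota_v\le r$,

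$$\phi(\iota_v/m_v)\le\min\{G_v,\ln(1+r)\}+C\ln\big(s\lambda j_v(1+G_v)\big).$$

Extend the description of Lemma 4 by the label $y_A$ of each leaf and its number of examples in $U$. This costs $\sum_A\ln(2n_A+2)$. We have $\sum_vj_v\le n\log_2n$ and $\sum_vG_v\le n$. By concavity,

$$|\omega|\le\sum_v\min\{G_v,\ln(1+r)\}+CL\ln\frac{s\lambda(n+V)}L. \tag{15}$$

Let $F$ range over $U$ and its complement, and let $n_{A,F}$ be the recorded counts. Every possible description defines a nonrandom function

$$\psi_\omega(x,y)=\sum_{A,F}\frac{n_{A,F}}{n\,\mu(B_A\cap F)}\,\mathbf 1\{x\in B_A\cap F,\ y=y_A\}.$$

Omit terms with zero denominator. There are countably many such null sets, and almost surely none contains an example.

We have $\sum_y\int\psi_\omega\,d\mu\le1$, so $\prod_i\psi_\omega(x_i,y_i)/P(y_i\mid x_i)$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-1/n$ this product is at most $ne^{|\omega|}$ for every $\omega$. For the actual tree, this gives

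$$J:=\sum_{A,F}\mu_n(A\cap F)\ln\frac{\mu_n(A\cap F)}{\mu(B_A\cap F)}\le\frac{|\omega|+\lambda}n-\Lambda. \tag{16}$$

The definitions give $V\le nJ+n\lambda$. With (15), (16), and $\Lambda\ge0$, this implies $V/n\le C\lambda+C\ln(1+V/n)$. Hence $V\le Cn\lambda$.

The truncated tree has fewer than $2^K$ splits, and the gains of all remaining splits sum to $n\hat H_K$. Substituting in (15) and (16) yields $J+12/\lambda\le R$.

Finally, put $Z=\sum_A\mu(B_A)$. By (9) and Pinsker's inequality,

$$\sum_{A,F}\big|\mu_n(A\cap F)-\mu(B_A\cap F)/Z\big|\le\sqrt{2(J+\ln Z)}\le\sqrt{2R}.$$

Since $A\subseteq B_A$, replacing $\mu(B_A\cap F)/Z$ by $\mu(A\cap F)$ costs at most $2(Z-1)\le C/\lambda$. □

### 3.4 The Error of the Tree

Say that the *upper levels learn the target* if

$$\lim_{K\to\infty}\limsup_{n\to\infty}E\int(\hat\eta_K-\eta)^2\,d\mu=0. \tag{17}$$

This is a consistency condition on trees stopped at a fixed depth. It assumes nothing about how the lower levels fit the noise.

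For fixed $K$, intersections of $K$ coordinate half-spaces have VC dimension $O(\ell)=o(n)$. Their empirical probabilities, jointly with either label, therefore converge uniformly in probability. We use this fact in the next two proofs.

The next theorem is the main result for real-valued attributes.

**Theorem 3:** Assume (2) and (17). For either score,

$$\sup_U E\,\Big|\int_U(\hat f-\eta)\,d\mu\Big|\to0, \tag{18}$$

where the supremum is over all nonrandom measurable subsets of $[0,1]^r$. Consequently,

$$\int\big|P(\hat f(x)=1)-\eta(x)\big|\,d\mu(x)\to0, \tag{19}$$

and both $e_c$ and $e_s$ converge in probability to

$$\int2\eta(1-\eta)\,d\mu. \tag{20}$$

This limit is at most twice the Bayes error. At noise rate $p$, it equals $2p(1-p)$.

*Proof:* By the law of large numbers, $\Lambda\to\int H(\eta)\,d\mu$ in probability. For fixed $K$, uniform convergence gives $\hat H_K-\int H(\hat\eta_K)\,d\mu\to0$. By (17) and the uniform continuity of $H$, we can make $\hat H_K-\Lambda$ arbitrarily small, with probability arbitrarily close to one, by taking $K$ large and then $n$ large.

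The other terms of (14) tend to zero by (2) and Theorem 1. Nothing in (14) depends on $U$.

Sum the differences in (13) over the positive leaves. These leaves contain exactly the positive examples, so

$$\int_U\hat f\,d\mu-\frac1n\sum_i y_i\mathbf 1\{x_i\in U\}\to0$$

in mean, uniformly in $U$. The average has expectation $\int_U\eta\,d\mu$ and variance at most $1/n$. This proves (18).

For (19), take $U=\{x:P(\hat f(x)=1)>\eta(x)\}$ and its complement. Integrating over level sets extends (18) to all nonrandom weight functions bounded by one. The weight $1-2\eta$ gives the limit of $e_c$. Conditioning on $\hat f'$ and using the weight $1-2\hat f'$ shows that $e_s$ differs negligibly from the error of $\hat f'$. Finally, $2\eta(1-\eta)\le2\min(\eta,1-\eta)$. □

The next theorem verifies (17) for a class that includes logistic models and noisy versions of conjunctions, disjunctions, and linear threshold functions.

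**Theorem 4:** Under (2), condition (17) holds for either score if $\eta$ is monotone in each relevant attribute. The direction may differ between attributes.

*Proof:* The functions from $[0,1]^s$ to $[0,1]$ with the given directions of monotonicity form a compact subset of $L^2$. If such a function has equal means on the two halves of the cube in every coordinate, it is constant almost everywhere. Thus, for each $\epsilon>0$, there is $\gamma>0$ such that variance at least $\epsilon$ forces some pair of half-cube means to differ by at least $2\gamma$.

Apply this after rescaling a cell $A$ in which $\eta$ has conditional variance at least $\epsilon$. By uniform convergence and (5), the chosen score is at least $n(\gamma^2\mu(A)-o(1))$, simultaneously for all such cells of depth at most $K$. Here a leaf is assigned score zero, and $o(1)$ is in probability.

All scores sum to at most $n$. At one of the first $K$ levels, these cells therefore have total volume at most $1/(K\gamma^2)+o(1)$. Refinement cannot increase mean conditional variance, so at depth $K$ it is at most $\epsilon+1/(K\gamma^2)+o(1)$. Uniform convergence lets us replace the cell means by $\hat\eta_K$. Let $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. □

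## 4 Boolean Attributes

Now let the attributes be fair bits and let $\eta\equiv p$, with $0<p<1/2$ fixed. The target is constant, and every positive example is an error. With probability at least $1-n^22^{-r}\to1$, the inputs are distinct and every impure node can be split. Otherwise, label any node that cannot be split by majority.

Flipping an attribute in all examples preserves their distribution and commutes with the algorithm. Hence $q_n=P(\hat f(x)=1)$ does not depend on $x$, and

$$E(e_c)=p+(1-2p)q_n,\qquad E(e_s)=2q_n(1-q_n). \tag{21}$$

The analogue of Theorem 3 would say that $q_n\to p$.

### 4.1 The Cost of a Pattern

Let $H_2=H/\ln2$ and $D=1-H_2$. We use the standard bounds

$$\frac2{\ln2}\Big(x-\frac12\Big)^2\le D(x)\le4\Big(x-\frac12\Big)^2.$$

Suppose that one side of a split receives fractions $\alpha$ of the positives, $\beta$ of the negatives, and $\gamma$ of all examples. Its *cost* is

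$$\sigma=aD(\alpha)+bD(\beta). \tag{22}$$

A perfect split costs $m$. Put $\xi=(7+2/\delta)\log_2\ell$, and name each node by its *address*, the sequence of branches leading to it. The next lemma says that the algorithm has a budget of about $\ell$ at each node.

**Lemma 5:** Under (2), the following hold.

(i) With probability at least $1-1/n$, every pattern of cost at most $\ell-\xi$ is offered on every set of at most $\ell^2$ examples.

(ii) At any fixed address, the probability of a split costing more than $\ell+\xi$ is at most $\lambda^{-2}$.

*Proof:* Part (i) follows from Lemma 1, since $\pi\ge2^{-\sigma}/(m+1)^2$.

For a fixed set and attribute, the two terms of (22) are independent. By Chernoff's bound, each is at least $t$ with probability at most $2^{1-t}$. Summing over the integer part of the first term gives $P(\sigma\ge t)\le8(t+1)2^{-t}$.

An attribute chosen at a node was not used above it. The node is therefore the same as in the tree grown without that attribute, and that tree is independent of the attribute. Sum over the $2^\ell$ attributes with $t=\ell+\xi$ to obtain (ii). □

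From now on, assume that (i) holds, that the inputs are distinct, and that the root has $pn+O(n^{2/3})$ positives. These events have probability tending to one. Write $\bar a=a/\ell$ and $\bar b=b/\ell$, and choose the depth $d_0$ so that

$$36\ell\le pn2^{-d_0}<72\ell. \tag{23}$$

Fix a number $t$, which may depend on $p$ but not on $n$. Call an address at depth $d_0$ *regular* if no split costing more than $\ell+\xi$ occurs above it, at it, or within $t$ levels below it. By (ii), the expected fraction of irregular addresses tends to zero.

At a split of cost at most $1.1\ell$, either child satisfies $|\bar a'-\bar a/2|\le\sqrt{\bar a/2}$. Thus $|\sqrt{\bar a'}-\sqrt{\bar a/2}|\le1$, and likewise for $\bar b$. These errors sum along a path to at most $\sum_{i\ge0}2^{-i/2}<3.5$. Every regular address is therefore an actual node, with

$$5\le\bar a\le150,\qquad 5\le\bar b\le C/p. \tag{24}$$

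Its descendants at depth $d\le d_0+t$ satisfy

$$\Big|\sqrt{\bar b}-\sqrt{(1-p)n2^{-d}/\ell}\,\Big|\le4. \tag{25}$$

In particular, (i) applies to all of its descendants. To bound $q_n$, it suffices to bound the fraction of each regular cell that is labeled positive.

### 4.2 Information Gain

The next theorem gives the order of the error of ID3. A group of slightly more than $\ell$ positives is too expensive to keep together. It sheds a few examples at every level, and each shed group captures a leaf of substantial volume.

**Theorem 5:** Assume (2) and use information gain. There is $p_0>0$, depending only on $\delta$, such that for every $0<p\le p_0$,

$$c\,p\ln(1/p)\le\liminf q_n\le\limsup q_n\le C\,p\ln(1/p). \tag{26}$$

The same order holds for $E(e_c)$ and $E(e_s)$.

*Proof:* Fix a regular node, with $t=\lceil\log_2(1/p)\rceil+10$.

*Lower bound.* Put $\epsilon=p^{1/5}$ and $I=\lfloor\log_2(1/\epsilon)\rfloor$. For small $p$, (25) gives $\epsilon^{-4}\le\bar b\le2n2^{-d}/\ell$ during the next $I$ levels.

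At these levels, a pattern of cost at most $1.1\ell$ has $|\beta-1/2|\le\epsilon^2$ and $|\gamma-\beta|\le150/\bar b$. Writing $\mathrm{KL}_2$ for binary relative entropy in bits, we have

$$\frac G{\ell\ln2}=\bar a\,\mathrm{KL}_2(\alpha\|\gamma)+\bar b\,\mathrm{KL}_2(\beta\|\gamma)=\bar aD(\alpha)+O(\epsilon^2).$$

If $\bar a\ge1$, some offered pattern has $\beta=1/2+o(1)$ and $\bar aD(\alpha)=1-\epsilon/2+o(1)$. The chosen split therefore has $|\bar aD(\alpha)-1|\le\epsilon$. With $u=\bar a-1$, this says

$$u-\epsilon\le\bar aH_2(\alpha)\le u+\epsilon. \tag{27}$$

Follow the child with more positives. Since $H_2(\alpha)\ge2\min(\alpha,1-\alpha)$, its value $u'$ satisfies $u'+\epsilon\ge(u+\epsilon)/2$. Initially $u\ge4$, so $u>\epsilon$ for all $I$ levels.

By (27), each of the $I$ children left behind contains a positive example. By (24), at most 300 of them contain more than $\ell/2$ positives.

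Now consider any node with $1\le a\le\ell/2$. If $b\le\ell/4$, it is a positive leaf or is split perfectly. Otherwise, the pattern that places all positives with $\lfloor b/2\rfloor$ negatives costs at most $a+1$, so it is offered.

Among patterns that keep the positives together, gain strictly decreases with the number of accompanying negatives. The chosen split thus either separates the positives or places them with at most $b/2$ negatives. In both cases, some child has a positive example and at most $b/2$ negatives.

Starting at depth $d\le d_0+I$, repetition reaches a positive leaf within $\lceil\log_2(4\bar b)\rceil+1$ levels. Its volume is at least $2^{-d}/(16\bar b)\ge\ell/(32n)$. We have found $I-300$ distinct such leaves. By (23), they occupy at least a fraction $(I-300)p/2304$ of the regular cell.

*Upper bound.* We claim that there is a constant $b_0$ such that a chosen split of cost at most $\ell+\xi$ keeps the positives together whenever $a\le\ell/2$ and $\bar b\ge b_0$.

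Suppose instead that one side has $x$ positives and $y\le b/2$ negatives, with $0<x<a$. Put

$$h=aH_2(x/a)\ge\log_2a,\qquad \Psi(x,y)=mH_2\Big(\frac{x+y}m\Big)-bH_2\Big(\frac yb\Big).$$

The gain in bits is $\Psi(x,y)-h$. Let $y^*$ be the least nonnegative integer with $a+bD(y^*/b)\le\ell-\xi$. The pattern $(a,y^*)$ is offered and has gain $\Psi(a,y^*)$.

Put $y_0=(b-a)/2$. For large $b_0$, the bounds on $D$ give $y,y^*\ge b/4$ and $y^*\le y_0$. On $[b/4,b/2]$, the function $\Psi(a,\cdot)$ decreases, with slope at most $Ca/b$ in absolute value. Moreover,

$$\Psi(x,y)\le\Psi(a,\min(y,y_0)).$$

For $y\le y_0$, this holds because $x+y\le a+y\le m/2$. For $y>y_0$, it holds because $\Psi(x,y)\le m-bH_2(y_0/b)$.

If $y\ge y^*$, the chosen split is therefore strictly worse than $(a,y^*)$. If $y<y^*$, its cost bound and the minimality of $y^*$ give

$$bD(y/b)-bD((y^*-1)/b)\le h+2\xi.$$

Also $D((y^*-1)/b)\ge1/(3\bar b)$, so $|D'|\ge\bar b^{-1/2}$ to the left of $(y^*-1)/b$. Hence $y^*-y\le1+\sqrt{\bar b}\,(h+2\xi)$, and

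$$\Psi(a,y)-\Psi(a,y^*)\le\frac C{\sqrt{\bar b}}\,\frac a\ell\,(h+\xi)\le\frac{Ch}{\sqrt{\bar b}}.$$

The last step uses $(a/\ell)\log_2\ell\le\log_2a$ for $2\le a\le\ell$. For large $b_0$, the right side is below $h$. The chosen split is again strictly worse, which proves the claim.

Let $d_1$ be the last depth at which $(1-p)n2^{-d_1}\ge(\sqrt{b_0}+4)^2\ell$. Then $2^{d_1-d_0}$ is of order $1/p$, and (25) gives $\bar b\ge b_0$ down to that depth.

At each level, at most 300 descendants have more than $\ell/2$ positives, and only they can separate positives. At most $1+300(d_1-d_0)$ descendants at depth $d_1$ therefore contain a positive example. They contain all the positive leaves and occupy a fraction at most $Cp\ln(1/p)$ of the regular cell. □

### 4.3 The Gini Index

Information gain keeps a small group of positives together. The next theorem rests on the fact that the Gini score, in the limit, does not. [3]

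**Theorem 6:** Assume (2) and use the Gini score. For every $0<p<1/2$,

$$\frac14\le\liminf q_n\le\limsup q_n\le\frac34. \tag{28}$$

Thus $\liminf E(e_c)\ge1/4+p/2$ and $\liminf E(e_s)\ge3/8$.

*Proof:* By (3), the algorithm maximizes

$$\Gamma(\alpha,\beta)=\frac{(\alpha-\beta)^2}{\gamma(1-\gamma)}.$$

This extends continuously by zero at $(0,0)$ and $(1,1)$.

Consider a sequence of nodes, with $n\to\infty$, whose splits cost at most $\ell+\xi$. Suppose that $(\bar a,\bar b)\to(a_*,b_*)$, with both limits positive, and that the chosen fractions converge. Their limit lies in

$$\mathcal F=\{(\alpha,\beta)\in[0,1]^2:a_*D(\alpha)+b_*D(\beta)\le1\}.$$

By Lemma 5(i), every point satisfying the strict inequality is a limit of offered patterns. Such points are dense in $\mathcal F$. The limit of the chosen fractions therefore maximizes $\Gamma$ on $\mathcal F$.

*Case 1: $a_*+b_*>1$.* No corner of the square lies in $\mathcal F$. We show that no maximizer lies on an edge.

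By symmetry, consider $(1,\beta)\in\mathcal F$ with $0<\beta<1$. The function $\Gamma$ is smooth there. Along this edge it is a positive multiple of $(1-\beta)/\gamma$, so $\partial\Gamma/\partial\beta<0$.

For a sufficiently large fixed $N$, moving to $(1-z,\beta-Nz)$ increases $\Gamma$ for all small $z>0$. The cost changes by

$$-a_*z\log_2(1/z)+O(z),$$

which is negative for small $z$. The new point is feasible and better. Thus every maximizer is interior, and both children have positive limiting amounts of both classes.

*Case 2: $a_*+b_*\le1$.* The two perfect patterns are feasible and are the only maximizers. The children have limits $(a_*,0)$ and $(0,b_*)$, where $a_*,b_*<1$.

For large $n$, each child is therefore a leaf or is split perfectly. At least half of the first child is labeled positive, and at least half of the second is labeled negative. Each label occupies at least a quarter of the parent.

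Now take any sequence of regular nodes. By (24), $\bar a+\bar b\le M$ for a constant $M$ depending on $p$. Pass to a subsequence on which the scaled counts and split fractions converge through $t$ levels.

Follow each branch through Case 1 until it reaches Case 2. At most $M$ nodes can remain in Case 1 after $t$ levels, since each has limiting size above one. Each label therefore occupies at least a fraction $\frac14(1-M2^{-t})$ of the regular cell, for all large $n$ in the subsequence.

Every sequence has such a subsequence, so the bound holds uniformly over regular nodes for large $n$. Take expectations, let $n\to\infty$, and then let $t\to\infty$. The last assertion follows from (21). □

## 5 Application

Return to real-valued attributes. For odd $k$, let $P_k(x)$ be the probability that a binomial variable with parameters $k$ and $\eta(x)$ exceeds $k/2$. The next theorem describes voting among trees.

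**Theorem 7:** Under the assumptions of Theorem 3, take a majority vote of $k$ fully grown trees with independent training sets. Its expected error and expected instability converge, respectively, to

$$\int\big[\eta(1-P_k)+(1-\eta)P_k\big]\,d\mu\qquad\text{and}\qquad\int2P_k(1-P_k)\,d\mu. \tag{29}$$

*Proof:* At a fixed $x$, the votes are independent with mean $P(\hat f(x)=1)$. The probability of a positive majority is a fixed polynomial in this mean. Apply (19). □

At noise rate $p$, the second expression is Turney's (1994, Theorem 8) best-case instability for $k$ nearest neighbors, per test example. Voting among independent trees attains that best case in the limit.

Theorem 3 also shows how to estimate error without test labels. Grow trees on two halves of the data and measure their disagreement on unlabeled inputs. This consistently estimates the error of either tree. For a deterministic target with $p<1/2$, the quantity $\frac12(1-\sqrt{\max(0,1-2e_s)})$ consistently estimates $p$, which Turney's procedure for choosing $k$ requires.

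## 6 Related Work

Theorem 3 carries Theorem 5 of Turney (1994) over to new inputs for decision trees. In the present setting, it confirms the heuristic of Breiman *et al.* (1984) for real-valued attributes. Theorems 5 and 6 refute that heuristic for boolean attributes.

Nakkiran and Bansal (2020) conjectured that interpolating classifiers reproduce the label distribution on features they can learn, and that test error matches the disagreement between independently trained models. They gave experiments that include trees, and proofs for nearest neighbors. Theorem 3 proves both properties for greedy trees under its assumptions. The first holds on every set fixed in advance, whether or not it can be learned.

Mallinar *et al.* (2022) classify overfitting as benign, tempered, or catastrophic. Theorems 3 and 5 give two different tempered laws, and Theorem 6 gives an error that does not vanish with the noise. Manoj and Srebro (2023) obtain entropy-type bounds for the shortest interpolating program. Their use of a short seed to encode noise is a precedent for the role of the attribute number in Theorem 2.

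Consistency theorems for CART and its forests include Scornet *et al.* (2015) and Klusowski and Tian (2024). Blanc *et al.* (2020) analyze greedy splitting for monotone targets, and Theorem 4 is an elementary result of that kind. More recent work treats greedy tree size on product spaces (Soltani Moakhar *et al.*, 2026) and splitting rules that reduce overfitting (Zhang & Ma, 2026). These results do not give the limiting error of a single fully grown greedy tree under noise. No earlier result of that kind appears to be known beyond one attribute, where the tree is essentially the nearest neighbor rule.

Several tools used here are standard. Description-length bounds are due to Blumer *et al.* (1987) and, in likelihood form, Barron and Cover (1991). Quinlan and Rivest (1989) give codes for trees. Heavy paths are from Sleator and Tarjan (1983), and the repeated use of Doob's inequality is from Cairoli (1970).

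## 7 Future Work

The main restrictions are independent attributes and a growing number of them. The limiting error for a fixed number $r\ge2$ of real-valued attributes is not determined here. Neither is the error when (17) fails, as may happen for parity-like targets.

For boolean attributes, the constants in Theorem 5 are far from sharp. The proof of Theorem 6 suggests that $q_n\to1/2$, since every node in Case 2 with $a_*+b_*<1$ is split perfectly. A proof would follow if nodes with $a_*+b_*=1$ were shown to have negligible volume.

## 8 Conclusion

On repeated inputs, all learners that memorize their labels have the same error. On new inputs, the error depends on how they memorize. With many independent real-valued attributes, a greedy tree that learns its target attains the Cover–Hart error, and its instability equals that error. With fair boolean attributes, information gain loses a further factor of order $\ln(1/p)$, and the Gini index has asymptotic error at least $1/4$.

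## Notes

1. As in Turney (1994), this term refers to error on a separate testing set. Here it is measured per example, and the testing inputs are new.

2. The order is arbitrary but independent of the data. Theorem 2 is not claimed for an algorithm that draws a new order at every node.

3. Theorem 6 gives no rate of convergence. The minority fractions in its proof can be extremely small, so the limit need not describe data sets of practical size.

## Appendix: List of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ r,\ s$ | numbers of examples, attributes, and relevant attributes |
| $\lambda,\ \ell$ | $\ln n$ and $\log_2r$ |
| $\mu,\ \mu_n$ | true and empirical distributions of the inputs |
| $\eta,\ p$ | probability of a positive label; noise rate |
| $\hat f,\ L$ | the fully grown tree and its number of leaves |
| $e_c,\ e_s$ | cross-validation error and instability |
| $m,\ a,\ b$ | total, positive, and negative counts at a node |
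| $Q,\ G$ | Gini score and information gain |
| $H,\ H_2,\ D$ | entropy in nats, entropy in bits, and $1-H_2$ |
| $\pi,\ \sigma$ | probability and cost of a pattern |
| $q_n$ | probability of a positive prediction in Section 4 |

## References

Barron, A. R., & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37.

Blanc, G., Lange, J., & Tan, L.-Y. (2020). Provable guarantees for decision tree induction: The agnostic setting. *International Conference on Machine Learning*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13.

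Klusowski, J. M., & Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119.

Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., & Nakkiran, P. (2022). Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. *Advances in Neural Information Processing Systems*.

Manoj, N. S., & Srebro, N. (2023). Shortest program interpolation learning. *Conference on Learning Theory*.

Nakkiran, P., & Bansal, Y. (2020). Distributional generalization: A new kind of generalization. arXiv:2009.08092.

Quinlan, J. R. (1986). Induction of decision trees. *Machine Learning*, 1.

Quinlan, J. R., & Rivest, R. L. (1989). Inferring decision trees using the minimum description length principle. *Information and Computation*, 80.

Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics*, 43.

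Sleator, D. D., & Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26.

Soltani Moakhar, A., Ghahremani, F., Banihashem, K., & Hajiaghayi, M. (2026). Decision tree learning on product spaces. arXiv:2605.12983.

Turney, P. (1994). Theoretical analyses of cross-validation error and voting in instance-based learning. *Journal of Experimental and Theoretical Artificial Intelligence*, 6. Posted on arXiv in December 2002.

Zhang, L., & Ma, W. (2026). Covariance-driven regression trees: Reducing overfitting in CART. arXiv:2601.07281.
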